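\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hs}{hs}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Fr}{Fr}

\begin{document}
\title{Halfspaces tell convex bodies apart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that two convex bodies in $\RR^d$ are within total variation distance
$\eps$ if every halfspace contains the same fraction of both, up to an error of
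$(\eps/\mathrm{polylog}(d/\eps))^{(d+4)/2}$. This is optimal up to the
polylogarithmic factor and a factor of about two in the exponent. The main step
is a reverse uncertainty principle: for every convex body of volume one, all but
$\eps$ of the Fourier energy of its indicator lies in a convex set of volume
$(\mathrm{polylog}(d/\eps)/\eps)^d$.
\end{abstract}

\section{Introduction}

Suppose that for every halfspace we are told, up to a small additive error, what
fraction of a convex body it contains. How small must the error be for these
numbers to determine the body approximately? With no error they determine it
exactly, by the Cram\'er--Wold theorem. Goyal and Rademacher~\cite{GR} noticed,
as a consequence of their lower bound for learning convex bodies, that the
reconstruction is unstable in high dimension: no error that is inverse polynomial
in the dimension $d$ is small enough. Our main result is that an error of
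$(\log d)^{-O(d)}$ is small enough for every body, while $2^{-\Omega(d)}$ is
necessary.

Earlier stability results lose a power of $d$ in each of the $d$ dimensions.
Bobkov and G\"otze~\cite{BG} bound the transport distance between two measures in
terms of their one-dimensional marginals, with a H\"older exponent of order
$1/d$. Meckes and Meckes~\cite{MM} convert transport distance to total variation
for isotropic log-concave measures, once the former is below about $1/d$.
Together these require an error of $d^{-\Omega(d)}$. On the negative side, Kur,
Dagan and Rakhlin~\cite{KDR} improved the lower bound of \cite{GR} on the number
of samples from $2^{\Omega(\sqrt d)}$ to $2^{\Omega(d)}$.

To state the result, let $\dist(K,L)$ be the total variation distance between the
uniform distributions on $K$ and $L$, and let
\[
\hs(K,L)=\sup_{S\text{ halfspace}}
\left|\frac{|K\cap S|}{|K|}-\frac{|L\cap S|}{|L|}\right| .
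\]
Throughout, $d\ge2$, $0<\eps<1$ and $\Lambda=\log^{26}(d/\eps)$. The letters
$C,c$ denote positive absolute constants that may change from line to line.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] If $K,L\subseteq\RR^d$ are convex bodies and
\[
\hs(K,L)\le\Bigl(\frac{\eps}{C\Lambda}\Bigr)^{(d+4)/2},
\]
then $\dist(K,L)\le\eps$.
\item[(b)] If $\eps\le c$, there are convex bodies $K,L\subseteq\RR^d$ with
$\hs(K,L)\le(C\eps)^{d/4}$ and $\dist(K,L)>\eps$.
\end{enumerate}
\end{theorem}

Part (b) follows from \cite{KDR} by the reasoning of \cite{GR}. Part (a) comes
from a fact about a single body: it is almost band-limited. We write
$\widehat f(z)=\int f(x)e^{-2\pi i\ip xz}\,dx$.

\begin{theorem}\label{thm:fourier}
For every convex body $K\subseteq\RR^d$ of volume one there is a convex set
$\Omega$ with
\[
\int_\Omega|\widehat{\ind_K}|^2\ge1-\eps
\qquad\text{and}\qquad |\Omega|\le(C\Lambda/\eps)^d .
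\]
If $K$ has its centroid at the origin, then also
$|\ip xz|\le Cd^4\Lambda/\eps$ for all $x\in K$ and $z\in\Omega$.
\end{theorem}

Since $|\widehat{\ind_K}|\le1$, any such set has volume at least $1-\eps$. So
every convex body meets this uncertainty principle up to a polylogarithmic factor
per dimension. The classical argument, through surface area and Ball's reverse
isoperimetric inequality~\cite{Ball}, gives a ball of volume
$(C\sqrt d/\eps)^d$. Balls cannot do better. For the unit cube the coordinates of
the frequency are independent with Cauchy-like tails, so its typical length is of
order $d$, whereas a ball of volume $C^d$ has radius $O(\sqrt d)$. Much is known
about Fourier transforms of convex bodies at high frequencies in a fixed dimension
(see, e.g., \cite{BCT,ILPY}); our concern is the dependence on $d$.

We deduce Theorem~\ref{thm:fourier} from an inequality for log-concave densities
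whose constant does not depend on $d$. The \emph{width} of a random vector $Y$ is
\[
w(Y)=\max\E\ip YG ,
\]
where the maximum is over all couplings of $Y$ with a standard Gaussian vector
$G$. The \emph{frequency law} $\Fr(\rho)$ of a probability density $\rho$ is the
law of $4\pi z$, where $z$ has density $|\widehat{\sqrt\rho}|^2$.

\begin{theorem}\label{thm:width}
Let $X$ have density $\rho=e^{-V}$ on $\RR^d$, where $V$ is convex and $\nabla V$
is $\beta$-Lipschitz, $\beta\ge2$. If $\xi\sim\Fr(\rho)$, then
\[
w(\xi)\le C(\log\beta)^{24}\bigl(w(\nabla V(X))+d\bigr).
\]
\end{theorem}

We have not tried to optimize the powers of the logarithm.

\paragraph{An informal outline of the proof.}
Think of $\rho$ as a slightly smoothed indicator of $K$. The vector $\nabla V(X)$
points along the normals of $K$, and in a suitable position it has small width
even though it may be very long. The vector $\xi$ has the same covariance, so we
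can compute the mean of any quadratic form in $\xi$. We would like to use a form
that depends on $X$ and discounts the normals of the boundary near $X$. The
obstacle is that $X$ and $\xi$ have no natural joint distribution.

They do have one if we settle for a noisy view of $X$: observing $X$ through
Gaussian noise adds an independent Gaussian vector to $\xi$. This is the joint
measurement of Arthurs and Kelly~\cite{AK}. We make a polylogarithmic number of
observations of increasing precision. After each one we spend extra precision on
the directions in which the boundary has become visible, and we discount these
directions in the quadratic form. The process is a variant of Eldan's stochastic
localization~\cite{Eldan}, in the form given by El Alaoui and
Montanari~\cite{EM}. At the end we evaluate the form and subtract the
contribution of the added noise.

That contribution is far larger than the quantity we want, so the subtraction
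must be almost exact. The danger is that the discounted directions are correlated
with noise added earlier, and we have no control over this correlation. The
central step is to show that most visible directions are nearly orthogonal to a
Gaussian vector under \emph{every} coupling. We discount only those, and an
entropy argument shows that they are enough.

\section{Preliminaries}\label{sec:preliminaries}

We write $\log$ for the binary logarithm. Differential entropy $h$ and mutual
information $\MI$ are in nats. The letter $G$, with any decoration, denotes a
standard Gaussian vector in $\RR^d$. Random vectors are square integrable, and
$\|Y\|=(\E|Y|^2)^{1/2}$.

The width depends only on the law and is invariant under translations. It does
not increase under conditional expectation, as one sees by gluing couplings.
Kantorovich duality \cite[Chapter~2]{Villani} gives a convex function $F$, with
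Legendre transform $F^*$, such that
\begin{equation}\label{eq:dual}
w(Y)=\E F(G)+\E F^*(Y).
\end{equation}

An \emph{observation of $X$ with precision $P\succeq0$} is $y=P^{1/2}X+G$, with
$G$ independent of everything so far. Two observations with given precisions
$P,P'$ produce the same distribution of posteriors as one with precision $P+P'$.
If $y_s$ has precision $sP$ and $A_s=\Cov(X\mid y_s)$, then
\cite{GSV,Eldan,EM}
\begin{equation}\label{eq:flow}
\frac{d}{ds}\MI(X;y_s)=\frac12\E\tr(PA_s),\qquad
\frac{d}{ds}\E A_s=-\E[A_sPA_s].
\end{equation}
If $X\sim e^{-V}$ with $\nabla V$ Lipschitz and $\xi\sim\Fr(e^{-V})$, then
Plancherel's theorem and integration by parts give
\begin{equation}\label{eq:fisher}
\E\,\xi\xi^T=\E\,\nabla V(X)\nabla V(X)^T=\E\nabla^2V(X).
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\rho^y$ be the posterior of $X\sim\rho$ after an observation $y$ with
precision $P$. Then $\E_y\Fr(\rho^y)=\Fr(\rho)*N(0,P)$.
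\end{lemma}
\begin{proof}
The characteristic function of $\Fr(\rho)$ at $t$ is
$\int\sqrt{\rho(x+t)\rho(x-t)}\,dx$. For the mixture, the integrand is multiplied
by $\int\sqrt{p(y\mid x+t)\,p(y\mid x-t)}\,dy=e^{-t^TPt/2}$, where $p(y\mid x)$
is the density of the observation.
\end{proof}

Call a random vector $X$ \emph{regular} if it has mean zero and density
proportional to $e^{-|x|^2/2-\phi(x)}$, with $\phi$ convex and $\nabla\phi$
Lipschitz. Its \emph{defect} is $H=I-\Cov X$ and its \emph{entropy gap} is
$\eta=d\ln(2\pi e)-2h(X)$. Integration by parts gives
\begin{equation}\label{eq:parts}
\E\nabla\phi(X)=0,\qquad \E\,\nabla\phi(X)X^T=H,\qquad
\E\tr\nabla^2\phi(X)=\tr H+\|\nabla\phi(X)\|^2 .
\end{equation}
Harg\'e~\cite{Harge} proved that $\E g(X)\le\E g(G)$ for regular $X$ and every
convex $g$. Hence $0\preceq H\preceq I$, and by Strassen's theorem there is a
coupling with
\begin{equation}\label{eq:harge}
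\E[G\mid X]=X .
\end{equation}
We will apply \eqref{eq:dual} and \eqref{eq:harge} to conditional laws. Both can
be chosen measurably: $F$ is unique once $F(0)=0$, and for the coupling
see~\cite{LV}.

\begin{lemma}\label{lem:step}
Let $X$ be regular and observe it with precision $P$. The posterior, centered and
multiplied by $(I+P)^{1/2}$, is regular. Let $H_P$ and $\eta_P$ be its defect and
entropy gap. Then, for $\theta>0$ and $b\ge1$,
\begin{enumerate}
\item[(i)] $\E\tr H_P\le\tr H$;
\item[(ii)] $(1+\theta)\E\tr H_{\theta I}\le\tr H+\theta(1+\theta)\E\tr H_{\theta I}^2$;
\item[(iii)] $\eta-\E\eta_P\ge\tr\bigl(P(I+P)^{-1}H\bigr)$;
\item[(iv)] $0\le\eta\le(\ln b)\tr H+b^{-1}\E\tr\nabla^2\phi(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regularity is Bayes' rule. In particular $A_s\preceq(I+sP)^{-1}$ in
\eqref{eq:flow}, so
\[
\frac d{ds}\E\tr\bigl((I+sP)A_s\bigr)
=\E\tr\bigl(P(A_s-A_s(I+sP)A_s)\bigr)\ge0 .
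\]
This gives (i).

For (ii), put $S_b=bH_{(b-1)I}$. By \eqref{eq:flow},
$\frac d{db}\E S_b=b^{-2}\E S_b^2\succeq0$. The same holds conditionally on an
earlier observation. So for $b\le1+\theta$, the conditional mean of
$S_{1+\theta}$ given the observation that defines $S_b$ is at least
$S_b\succeq0$. By Jensen's inequality $\E\tr S_b^2\le\E\tr S_{1+\theta}^2$. Now
integrate over $1\le b\le1+\theta$.

For (iii), note that $\eta-\E\eta_P=\ln\det(I+P)-2\MI(X;y)$. Gaussians maximize
entropy for a given covariance, so
$2\MI(X;y)\le\ln\det(I+P-P^{1/2}HP^{1/2})$. Concavity of $\ln\det$ gives the
claim.

For (iv), $\eta\ge0$ because $\Cov X\preceq I$. By \eqref{eq:flow} and (i),
\[
\eta-\E\eta_{(b-1)I}=\int_1^b\E\tr H_{(s-1)I}\,\frac{ds}s\le(\ln b)\tr H .
\]
Stam's inequality says that $2h\ge d\ln(2\pi e\,d/J)$, where $J$ is the Fisher
information, so the entropy gap is at most $J-d$. For the normalized posterior,
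$J-d$ has mean $b^{-1}\E\tr\nabla^2\phi(X)$.
\end{proof}

\section{An adaptive sequence of observations}

We first prove three lemmas on width. The last of them provides quadratic forms
that are small on a Gaussian vector under every coupling. We then use these forms
to choose the observations. In this section $\ell$ is a positive integer.

\subsection{The basic step: Quadratic forms from width}

The first lemma is Pisier's argument for the Gaussian projection~\cite{Pisier},
stated for couplings.

\begin{lemma}\label{lem:pisier}
Let $\omega,G,Y,Z$ be jointly distributed, with $G$ independent of $\omega$, and
put $Q=\E[YG^T\mid\omega]$. Suppose that $|\E\ip{Y'}{Z'}|\le m$ for every
coupling $(Y',Z')$ of the laws of $Y$ and $Z$. Then
\[
\E\ip{QG}Z\le2\ell\bigl(m+2^{-\ell}\|Y\|\,\|Z\|\bigr).
\]
\end{lemma}
\begin{proof}
Let $f(\omega,G)=\E[Y\mid\omega,G]$ and $g(\omega,G)=\E[Z\mid\omega,G]$. Let
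$f_k,g_k$ be their Hermite components of degree $k$ in $G$, and put
$a_k=\E\ip{f_k}{g_k}$. Then $f_1=QG$, so $a_1=\E\ip{QG}Z$, and
$\sum|a_k|\le\|Y\|\|Z\|$. For $|t|\le1$ and an independent $G'$,
\[
\sum_ka_kt^k=\E\ip{f(\omega,G)}{g(\omega,tG+\sqrt{1-t^2}\,G')} .
\]
The right side equals $\E\ip{Y'}{Z'}$ if $Y'$ and $Z'$ are drawn independently
from the two conditional laws, so its absolute value is at most $m$. Thus
$p(t)=\sum_{k\le\ell}a_k(t/2)^k$ is bounded on $[-1,1]$ by
$m+2^{-\ell}\|Y\|\|Z\|$. Bernstein's inequality $|p'(0)|\le\ell\max_{[-1,1]}|p|$
finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gradient}
If $X$ is regular, then
\[
w\bigl((I-H)\nabla\phi(X)\bigr)
\le3\ell\bigl(\tr H+2^{-\ell}\sqrt d\,\|\nabla\phi(X)\|\bigr).
\]
\end{lemma}
\begin{proof}
Let $X'$ be an independent copy of $X$ and put $Z_\pm=(X\pm X')/\sqrt2$. Given
$Z_+$, the vector $Z_-$ has an even density and is regular. By \eqref{eq:harge}
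there is $G$, independent of $Z_+$, with $\E[G\mid Z_+,Z_-]=Z_-$. Define a
function $S$ by $S(G)=\E[Z_-\mid G]$. Then $\|S(G)\|\le\sqrt d$ and
\[
\E\,S(G)G^T=\E\,Z_-Z_-^T=I-H .
\]
Moreover $\E[X\mid G]=S(G)/\sqrt2=-\E[X'\mid G]$. By Jensen's inequality,
$\E\phi(\pm S(G)/\sqrt2)\le\E\phi(X)$ for both signs.

Now let $X$ and $G$ be coupled in any way. By convexity,
\[
\ip{\nabla\phi(X)}{\pm S(G)/\sqrt2}
\le\ip{\nabla\phi(X)}X+\phi(\pm S(G)/\sqrt2)-\phi(X),
\]
so $|\E\ip{\nabla\phi(X)}{S(G)}|\le\sqrt2\tr H$ by \eqref{eq:parts}. Take the
coupling that attains the width in the statement. Apply Lemma~\ref{lem:pisier}
with constant $\omega$, $Y=S(G)$ and $Z=\nabla\phi(X)$.
\end{proof}

The next proof uses Stein's formula for the degrees of freedom of a denoiser, and
chains mutual information over scales in the spirit of Asadi, Abbe and
Verd\'u~\cite{AAV}.

\begin{lemma}\label{lem:form}
Let $\Sigma\succeq0$ be a random matrix with $\E\tr\Sigma<\infty$, and let
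$\zeta$ have law $N(0,\Sigma)$ given $\Sigma$. There is a matrix $R\succ0$, a
function of $\Sigma$, such that
\[
\E\tr(\Sigma R^{-1})\le C\ell\,w(\zeta)+2^{-\ell}\E\tr\Sigma
\]
and such that, for every coupling of $\Sigma$ with $G$,
\[
\E\,G^TRG\le C\ell\,w(\zeta)+2^{-\ell}d .
\]
\end{lemma}
\begin{proof}
Write $w=w(\zeta)$. For $-\ell\le k\le\ell$ let $Z_k=\zeta+2^kG_k$, where the
$G_k$ are independent of each other and of $(\Sigma,\zeta)$. Fix $k$ and put
$\sigma=2^k$.

\emph{The vector $Z_k$ carries little information.} Let
$\bar\zeta=\E[\zeta\mid Z_k]$. The error $\zeta-\bar\zeta$ is orthogonal to all
functions of $Z_k$, so
\[
\|\zeta-\bar\zeta\|^2=\E\ip{\zeta-\bar\zeta}{\zeta-Z_k}
=\sigma\E\ip{\bar\zeta}{G_k}\le\sigma w .
\]
This holds at every noise level $\sigma>0$. Hence \eqref{eq:flow} gives
\begin{equation}\label{eq:info}
\MI(\zeta;Z_k)\le\frac12\int_0^{\sigma^{-2}}\frac w{\sqrt s}\,ds=2^{-k}w .
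\end{equation}

\emph{It determines a small subspace that carries most of $\Sigma$.} Take $F$ as
in \eqref{eq:dual} for the vector $2\zeta$, and let
\[
b(z)=\arg\min_b\bigl\{\tfrac12|z-b|^2+2\sigma F^*(b)\bigr\}.
\]
This map is the $1$-Lipschitz gradient of a convex function, so its Jacobian
$P_k$ at $Z_k$ satisfies $0\preceq P_k\preceq I$ almost surely. Put $b=b(Z_k)$.
Since $Z_k-b\in2\sigma\,\partial F^*(b)$,
\[
\ip{Z_k-b}{2\zeta-b}\le2\sigma\bigl(F^*(2\zeta)-F^*(b)\bigr)
\le2\sigma\bigl(F^*(2\zeta)+F(G_k)-\ip{G_k}b\bigr).
\]
The left side is $|\zeta-b|^2+\ip{\zeta-b}\zeta+\sigma\ip{G_k}{2\zeta-b}$. Taking
expectations, we get $\E\ip{\zeta-b}\zeta+\sigma\E\ip{G_k}b\le4\sigma w$.
Gaussian integration by parts, conditionally on $\Sigma$, turns this into
\begin{equation}\label{eq:stein}
\E\tr\bigl(\Sigma(I-P_k)\bigr)+\sigma^2\E\tr P_k\le4\sigma w .
\end{equation}
Let $E_k$ be the orthogonal projection onto the span of all eigenvectors with
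eigenvalue at least $1/2$ of the matrices $P_k,\dots,P_\ell$, and let
$E_{\ell+1}=0$. These projections are nested. We have
$\tr E_k\le2\sum_{i\ge k}\tr P_i$ and $I-E_k\preceq2(I-P_k)$, so by
\eqref{eq:stein}
\begin{equation}\label{eq:subspace}
\E\tr E_k\le16\cdot2^{-k}w,\qquad
\E\tr\bigl(\Sigma(I-E_k)\bigr)\le8\cdot2^kw .
\end{equation}

\emph{The form.} Put
\[
\widetilde R=2^{-\ell}(I-E_{-\ell})+\sum_{k=-\ell}^{\ell}2^k(E_k-E_{k+1}),
\qquad R=\E[\widetilde R\mid\Sigma].
\]
Then
\[
\widetilde R^{-1}\preceq2^\ell(I-E_{-\ell})
+\sum_{k=-\ell}^{\ell-1}2^{-k}(I-E_{k+1})+2^{-\ell}I,
\]
and $R^{-1}\preceq\E[\widetilde R^{-1}\mid\Sigma]$ by operator convexity of the
inverse. The first claim follows from \eqref{eq:subspace}.

For the second claim, draw $\zeta$ and the $Z_k$ independently of $G$ given
$\Sigma$, so that $\E\,G^TRG=\E\,G^T\widetilde RG$. Given $\zeta$, the $Z_i$ are
independent of each other and of $G$. Therefore
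\[
\MI(G;E_k)\le\sum_{i\ge k}\MI(\zeta;Z_i)\le2\cdot2^{-k}w
\]
by \eqref{eq:info}. If $G$ and $E_k$ were independent,
$2^{-\tr E_k/2}e^{|E_kG|^2/4}$ would have mean one. So the Donsker--Varadhan
inequality gives
\[
\E|E_kG|^2\le2\E\tr E_k+4\MI(G;E_k)\le40\cdot2^{-k}w .
\]
It remains to use $\widetilde R\preceq2^{-\ell}I+\sum_k2^kE_k$.
\end{proof}

\subsection{The iteration: Choosing the precisions}\label{sec:rounds}

Let $X,V,\beta$ be as in Theorem~\ref{thm:width}, and put $Y=\nabla V(X)$. Set
\[
\ell=\lceil3\log\beta\rceil,\qquad N=C_0\ell^4,\qquad\kappa=N^2\ell,
\]
where $C_0$ is a large integer to be fixed in Lemma~\ref{lem:decay}. Until then,
constants do not depend on $C_0$. Define $\theta$ by $(1+\theta)^{N-1}=\beta^2$
and let $\lambda_n=(1+\theta)^{n-1}$. Then $\theta N\le\ell$.

We make observations $y_1,\dots,y_{N+1}$ of $X$. Let $\cF_n$ be the
$\sigma$-field generated by the first $n$, and $\rho_n$ the posterior density. The
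observation $y_{n+1}$ has an $\cF_n$-measurable precision $B_{n+1}-B_n$, where
$B_0=0$ and $B_1=I$. For $n\ge1$ and given $\cF_n$, the vector
\[
X_n=B_n^{1/2}\bigl(X-\E[X\mid\cF_n]\bigr)
\]
is regular. Let $\phi_n,H_n,\eta_n$ be its potential, defect and entropy gap. Put
\[
U_0=I,\qquad U_n=\sqrt\theta\,\lambda_nB_n^{-1/2}(I-H_n)\quad(n\ge1).
\]

For $1\le n\le N$ we choose $B_{n+1}$ as follows. For $0\le j\le n$ let
\[
Q_{jn}=U_j^TB_n^{1/2}H_n .
\]
Apply Lemma~\ref{lem:form} to the conditional law of $\Sigma=Q_{jn}Q_{jn}^T$
given $\cF_j$, and call the resulting $\cF_n$-measurable matrix $R_{jn}$. Let
$\Pi_n$ be the spectral projection of
\[
T_n=\sum_{j=0}^nQ_{jn}^TR_{jn}^{-1}Q_{jn}
\]
onto the eigenvalues that are at most $\kappa\lambda_n$. Finally, set
\[
D_n=H_n\Pi_nH_n,\qquad B_{n+1}=(1+\theta)B_n^{1/2}(I+D_n)B_n^{1/2}.
\]

We record some consequences. We have $0\preceq D_n\preceq I$. The matrices
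$\Theta_n=B_n/\lambda_n$ start at $\Theta_1=I$ and have increments
\[
\Delta_n=\Theta_{n+1}-\Theta_n=\lambda_n^{-1}B_n^{1/2}D_nB_n^{1/2}\succeq0 .
\]
By the choice of $\Pi_n$, the matrix $R_{jn}^{-1/2}Q_{jn}\Pi_n$ has operator norm
at most $\sqrt{\kappa\lambda_n}$. This says that
\begin{equation}\label{eq:cheap}
U_j^T\Delta_nU_j=\lambda_n^{-1}Q_{jn}\Pi_nQ_{jn}^T\preceq\kappa R_{jn}.
\end{equation}
By \eqref{eq:parts}, $\nabla\phi_n(X_n)=B_n^{-1/2}(Y-\E[Y\mid\cF_n])$. Since
$B_n\succeq\lambda_nI$ and $\Cov(X_n\mid\cF_n)\preceq I$,
\begin{equation}\label{eq:lip}
\nabla\phi_n\text{ is }(\beta/\lambda_n)\text{-Lipschitz},\qquad
\E\bigl[|\nabla\phi_n(X_n)|^2\mid\cF_n\bigr]\le\beta^2d/\lambda_n^2 .
\end{equation}

All our estimates are in terms of the finite quantity
\[
M=\max\Bigl\{d,\ w(Y),\ \max_{1\le n\le N}\lambda_n\E\tr H_n\Bigr\},
\]
which was not used in the construction.

\begin{lemma}\label{lem:R}
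Let $1\le n\le N$ and $0\le j\le n$. Then
$\E\tr(Q_{jn}^TR_{jn}^{-1}Q_{jn})\le C\ell^3M$. Also
$\E\,G^TR_{jn}G\le C\ell^3M$ for every coupling of $G$ with the observations in
which $G$ is independent of $\cF_j$.
\end{lemma}
\begin{proof}
Write $w_j$ for the width of a conditional law given $\cF_j$. For $j\ge1$,
Lemma~\ref{lem:gradient} and \eqref{eq:lip} give
\[
\E\,w_j(U_j^TY)\le3\ell\bigl(\lambda_j\E\tr H_j+2^{-\ell}\beta d\bigr)\le6\ell M .
\]
For $j=0$ the left side is $w(Y)\le M$. We have
$U_jU_j^T\preceq\beta^2I$, and $\|Y\|^2\le\beta d$ by \eqref{eq:fisher}. So
$\|U_j^TY\|^2\le\beta^3d\le2^\ell d$.

By \eqref{eq:harge} there is $G'$, independent of $\cF_n$, with
$\E[G'\mid\cF_n,X]=X_n$. By \eqref{eq:parts},
\[
\E[U_j^TY\,G'^T\mid\cF_n]=\E[U_j^TY\,X_n^T\mid\cF_n]=Q_{jn}.
\]
Apply Lemma~\ref{lem:pisier} conditionally on $\cF_j$ to the vector $U_j^TY$, with
$\omega=(y_1,\dots,y_n)$ and with $Z$ a standard Gaussian vector that attains the
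width of $Q_{jn}G'$. We may take $m=w_j(U_j^TY)$, and we obtain
\[
\E\,w_j(Q_{jn}G')\le2\ell(6\ell M+d)\le C\ell^2M .
\]
By Bessel's inequality, $\E\tr(Q_{jn}Q_{jn}^T)\le\|U_j^TY\|^2\le2^\ell d$. Both
claims now follow by averaging Lemma~\ref{lem:form} over $\cF_j$.
\end{proof}

The following lemma shows that the selected directions are enough to make the
defect decay like $1/\lambda_n$.

\begin{lemma}\label{lem:decay}
If $C_0$ is large enough, then $\theta\sum_{n=1}^N\lambda_n\E\tr H_n^2\le M/2$
and $M\le\max\{2d,w(Y)\}$.
\end{lemma}
\begin{proof}
The observation $y_{n+1}$ amounts to an observation of $X_n$ with precision
$P=(1+\theta)(I+D_n)-I$. Its normalized posterior is that of $X_{n+1}$, up to an
orthogonal map. As $P(I+P)^{-1}\succeq D_n/2$, Lemma~\ref{lem:step}(iii) gives
\[
2(\E\eta_n-\E\eta_{n+1})\ge\E\tr(D_nH_n)\ge\E\tr H_n^3-\E\tr(I-\Pi_n).
\]
Lemma~\ref{lem:step}(iv) with $b=\beta$, together with \eqref{eq:lip}, gives
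$\lambda_n\E\eta_n\le M\ln\beta+d\le2\ell M$ for $n\le N$. Summing by parts,
\[
\sum_{n=1}^N\lambda_n(\E\eta_n-\E\eta_{n+1})
\le\E\eta_1+\theta\sum_{n=2}^N\lambda_n\E\eta_n\le C\ell^2M .
\]
By the definition of $\Pi_n$ and Lemma~\ref{lem:R},
\[
\sum_{n=1}^N\lambda_n\E\tr(I-\Pi_n)\le\frac1\kappa\sum_{n=1}^N\E\tr T_n
\le\frac{CN^2\ell^3M}\kappa=C\ell^2M .
\]
Hence $\sum_n\lambda_n\E\tr H_n^3\le C\ell^2M$. We also have
$\sum_n\lambda_n\E\tr H_n\le NM$. By the Cauchy--Schwarz inequality,
\[
\theta\sum_{n=1}^N\lambda_n\E\tr H_n^2\le\frac\ell N\sqrt{NM\cdot C\ell^2M}
=M\sqrt{C/C_0}\le M/2
\]
for a suitable $C_0$, which we now fix.

For the second claim, split the observation of $X_n$ in two: one with precision
$D_n$ and then, after normalizing, one with precision $\theta I$. Parts (i) and
(ii) of Lemma~\ref{lem:step} give
\[
\lambda_{n+1}\E\tr H_{n+1}
\le\lambda_n\E\tr H_n+\theta\lambda_{n+1}\E\tr H_{n+1}^2 .
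\]
Since $\tr H_1\le d$, we get $\lambda_n\E\tr H_n\le d+M/2$ for all $n\le N$. So
either $M=w(Y)$ or $M\le d+M/2$.
\end{proof}

\section{Proof of the stability bound}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We build the observations of Section~\ref{sec:rounds} on a new probability space,
which carries frequency vectors instead of $X$. Start with $\xi_0\sim\Fr(\rho)$
and $G_0$, coupled so that $\E\ip{\xi_0}{G_0}=w(\xi_0)$. Using fresh independent
Gaussian vectors at each step, put $\xi_1=\xi_0+G_0'$ and
\[
\xi_{n+1}=\xi_n+\sqrt\theta\,B_n^{1/2}G_n+(\lambda_{n+1}\Delta_n)^{1/2}G_n'
\qquad(1\le n<N).
\]
For each $n\ge0$ the increment has conditional law $N(0,B_{n+1}-B_n)$. After
forming $\xi_{n+1}$ we draw $y_{n+1}$ as follows. Suppose inductively that
$\xi_n\sim\Fr(\rho_n)$ given $\cF_n$. Consider the joint law, given $\cF_n$, of
the next observation and a sample from $\Fr(\rho_{n+1})$. By
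Lemma~\ref{lem:noise}, its second marginal is the conditional law of $\xi_{n+1}$.
So we can draw $y_{n+1}$ given $\cF_n$ and $\xi_{n+1}$ in such a way that the pair
has this joint law.

In this way $y_1,\dots,y_N$ have the same joint law as before,
$\xi_N\sim\Fr(\rho_N)$ given $\cF_N$, and each $G_j$ is independent of $\cF_j$.
We assume nothing about the dependence between $G_j$ and later observations.

By \eqref{eq:fisher}, \eqref{eq:parts} and \eqref{eq:lip}, and since
$\lambda_N=\beta^2$,
\begin{equation}\label{eq:upper}
\E\,\xi_N^T\Theta_N^{-1}\xi_N
\le\lambda_N\bigl(d+\E\tr H_N+\beta^2d/\lambda_N^2\bigr)\le\lambda_Nd+M+d .
\end{equation}
For a lower bound, put $s_n=\sum_{j=0}^nU_jG_j$ and $s=s_{N-1}$, and use
\[
\xi_N^T\Theta_N^{-1}\xi_N\ge2\ip s{\xi_N}-s^T\Theta_Ns .
\]
The vectors $G_0'$ and $G_n,G_n'$ for $n\ge1$ are independent of everything drawn
before them. So the cross terms vanish in expectation, and
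\begin{align*}
\E\ip s{\xi_N}&=w(\xi_0)+\sum_{n=1}^{N-1}\theta\lambda_n\E\tr(I-H_n),\\
\E\,s^T\Theta_Ns&=d+\sum_{n=1}^{N-1}
\Bigl(\theta\lambda_n\E\tr\bigl((I-H_n)^2\bigr)+\E\,s_n^T\Delta_ns_n\Bigr).
\end{align*}
The second identity is obtained by summing
\[
\E\,s_n^T\Theta_{n+1}s_n=\E\,s_{n-1}^T\Theta_ns_{n-1}
+\E\tr(U_n^T\Theta_nU_n)+\E\,s_n^T\Delta_ns_n .
\]
Now $2(I-H_n)-(I-H_n)^2=I-H_n^2$ and $\sum_{n<N}\theta\lambda_n=\lambda_N-1$. When
we compare with \eqref{eq:upper}, the terms $\lambda_Nd$ cancel and we are left
with
\[
2w(\xi_0)\le3d+M+\theta\sum_{n=1}^{N-1}\lambda_n\E\tr H_n^2
+\sum_{n=1}^{N-1}\E\,s_n^T\Delta_ns_n .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:cheap} and Lemma~\ref{lem:R},
\[
\E\,s_n^T\Delta_ns_n\le N\kappa\sum_{j=0}^n\E\,G_j^TR_{jn}G_j
\le CN^2\kappa\ell^3M .
\]
Since $N^3\kappa\ell^3\le C\ell^{24}$, Lemma~\ref{lem:decay} completes the proof.
\end{proof}

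\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
We may translate the centroid of $K$ to the origin and apply any
volume-preserving linear map. Let $K_0=K\cap(-K)$. We use the following standard
facts; see \cite{AGM}. First, $K\subseteq dK_0$, and $|K_0|\ge2^{-d}$ by the
Milman--Pajor inequality. Second, Urysohn's inequality gives
$\E\sup_{x\in S}\ip Gx\ge cd|S|^{1/d}$ for convex $S$. Third, by the theorem of
Figiel, Tomczak-Jaegermann and Pisier, the linear map can be chosen so that
\[
\E\|G\|_{K_0}\cdot\E\sup_{x\in K_0}\ip Gx\le Cd\log d .
\]
The second factor is at least $cd$. The first is at least $c$, because
$\Pr(G\in K_0)\le(2\pi)^{-d/2}$. So the first is at most $C\log d$ and the second
is at most $Cd\log d$. It follows that $K_0$ contains the centered ball of radius
$r=c/\log d$, and that $K$ lies in the centered ball of radius $Cd^3$.

Let $\beta=(Cd^2/\eps)^2$, with $C$ so large that $r\sqrt\beta\ge100d/\eps$, and
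let
\[
\rho(x)=e^{-V(x)}=Z^{-1}\exp\Bigl(-\frac\beta2\min_{v\in K}|x-v|^2\Bigr)
\]
be a probability density. Then $V$ is convex and $\nabla V$ is $\beta$-Lipschitz.
The boundary of $(1+s)K$ is at distance at least $rs$ from $K$, so
\begin{equation}\label{eq:smooth}
\int(\ind_K-\sqrt\rho)^2=2-\frac2{\sqrt Z}\le Z-1
\le\int_0^\infty d(1+s)^{d-1}e^{-\beta r^2s^2/2}\,ds\le\frac\eps4 .
\end{equation}

Let $X\sim\rho$ and $Y=\nabla V(X)$. As $V$ attains its minimum at every point of
$K$, we have $\ip Yv\le\ip YX$ for all $v\in K$, including $v=0$. Also
$\E\ip YX=d$ and $\|Y\|^2\le\beta d$. By Gaussian concentration,
$\Pr(G\notin tK_0)\le\beta^{-2}$ for $t=C\log^2(d/\eps)$. Thus for every coupling
\[
\E\ip YG\le td+\|Y\|\,(\E|G|^4)^{1/4}\beta^{-1/2}\le(t+2)d .
\]
Theorem~\ref{thm:width} now gives $w(\xi)\le C\Lambda d$ for $\xi\sim\Fr(\rho)$.

Take $F$ as in \eqref{eq:dual} for $\xi$. The function $F^*+\E F(G)$ is
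nonnegative, because $F^*(u)+F(G)\ge\ip uG$, and its mean at $\xi$ is $w(\xi)$.
Let
\[
\Omega=\{z: F^*(4\pi z)+\E F(G)\le4w(\xi)/\eps\}.
\]
This set is convex, and $\int_{\Omega^c}|\widehat{\sqrt\rho}|^2\le\eps/4$ by
Markov's inequality. With \eqref{eq:smooth} we get
$\int_{\Omega^c}|\widehat{\ind_K}|^2\le\eps$. From
$\ip G{4\pi z}\le F(G)+F^*(4\pi z)$ we get
\[
\E\sup_{z\in\Omega}\ip Gz\le C\Lambda d/\eps ,
\]
so Urysohn's inequality gives the bound on $|\Omega|$. Finally, the law of $\xi$
is symmetric, so $\Omega$ meets $-\Omega$ and therefore contains the origin. The
last display then gives $|z|\le C\Lambda d/\eps$ for $z\in\Omega$, and hence the
bound on $|\ip xz|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Both distances are affine invariant, so we may assume that $1=|K|\le|L|$ and
that $K$ has its centroid at the origin. Let $\delta=\hs(K,L)$ and suppose that
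$t=\dist(K,L)>\eps$. The function $f=\ind_K-\ind_L/|L|$ satisfies $\int_Kf=t$ and
$\int f^2\le\int|f|=2t$. Take $\Omega$ from Theorem~\ref{thm:fourier}, with
$\eps/8$ in place of $\eps$. By Plancherel's theorem,
\[
t=\int\widehat{\ind_K}\,\overline{\widehat f}
\le\sqrt{2t\cdot\eps/8}+|\Omega|^{1/2}\sup_\Omega|\widehat f| ,
\]
and so $\sup_\Omega|\widehat f|\ge(\eps/2)(\eps/C\Lambda)^{d/2}$.

Fix $z\in\Omega$ and let $a=Cd^4\Lambda/\eps$ be a bound for $|\ip xz|$ on $K$.
The image of $f(x)\,dx$ under $x\mapsto\ip xz$ is a signed measure that gives
every half-line a mass of absolute value at most $\delta$. Outside $[-a,a]$ it is
negative, so its total variation there is at most $2\delta$. Integration by parts
on $[-a,a]$ gives $|\widehat f(z)|\le(4+4\pi a)\delta$. Since $d^4\le C^d$, we
conclude that $\delta>(\eps/C\Lambda)^{(d+4)/2}$.

(b) Halfspaces have VC-dimension $d+1$. So with probability at least $1-\eps$, a
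sample of $n$ uniform points from $K$ estimates all halfspace fractions of $K$
within
\[
\delta_n=C\sqrt{(d+\log(1/\eps))/n}.
\]
Consider the estimator that returns the first rational polytope, in a fixed
enumeration, whose halfspace fractions are within $2\delta_n$ of these estimates
(and a cube if there is none). With probability at least $1-\eps$ its output $L$
satisfies $\hs(K,L)\le3\delta_n$. If this always implied $\dist(K,L)\le\eps$, the
expected error would be at most $2\eps$ for every $K$.

By \cite[Theorem~1]{KDR}, every estimator has expected squared Hellinger error at
least $c_0n^{-2/(d+1)}$ in the worst case over uniform distributions on convex
bodies, where $c_0>0$ is absolute. The same bound holds for total variation, which
is larger. For $n=\lfloor(c_0/(3\eps))^{(d+1)/2}\rfloor$ the bound is at least
$3\eps$. So some pair of bodies has $\dist(K,L)>\eps$ and
$\hs(K,L)\le3\delta_n\le(C\eps)^{d/4}$.
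\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main}(a) uses the convexity of the smaller body
only. So a convex body is distinguished by halfspaces, at the same accuracy, from
every measurable set of finite and at least equal volume that is $\eps$-far from
it.

In \cite{GR}, instability was deduced from the hardness of learning. The
implication can also be read in the other direction. Combining
Theorem~\ref{thm:main}(a) with the estimator in the proof of part (b) gives:

\begin{corollary}
With probability at least $1-\eps$, a convex body in $\RR^d$ can be learned within
distance $\eps$ from $(C\Lambda/\eps)^{d+4}$ uniform random points, by an
estimator that uses only the number of points in each halfspace.
\end{corollary}

Two gaps remain in Theorem~\ref{thm:main}. The exponent of $\eps$ is only located
between $d/4$ and $(d+4)/2$. For small constant $\eps$, the accuracy needed is
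only located between $(\log d)^{-O(d)}$ and $2^{-\Omega(d)}$. Our argument pays
for each of its rounds separately, and we do not know how to avoid this.

\begin{problem}
For fixed $\eps$, does $\hs(K,L)\le2^{-O(d)}$ already imply $\dist(K,L)\le\eps$?
Does Theorem~\ref{thm:fourier} hold with $\Lambda$ replaced by a constant if
$\Omega$ is not required to be convex?
\end{problem}

\end{document}
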